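\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\Probe}{\ensuremath{\mathsf{Probe}}}
\newcommand{\ProbeMC}{\ensuremath{\mathsf{ProbeMC}}}
\newcommand{\ProbeGen}{\ensuremath{\mathsf{ProbeGen}}}
\newcommand{\WeightMC}{\ensuremath{\mathsf{WeightMC}}}
\newcommand{\WeightGen}{\ensuremath{\mathsf{WeightGen}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Weighted Model Counting and Sampling for SAT, Two Witnesses at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the satisfying assignments of a CNF formula carry black-box
weights, any two of which differ by a factor of at most $r$. Chakraborty,
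Fremont, Meel, Seshia and Vardi showed that a SAT oracle suffices to
approximate the total weight, and to sample almost in proportion to weight,
in time polynomial in $r$ and the usual parameters. We give a short,
self-contained proof. Add random parity constraints until at most two
satisfying assignments remain, and double their weight once for each
constraint. The result is an exactly unbiased estimate of the total weight,
and one union bound shows that its relative variance is at most $6r$.
Averaging gives the counter, and resampling gives the sampler. The argument
needs no pivot, no estimate of the maximum weight, and no analysis of the
``right'' number of constraints. We also give a separate direct proof for the
original counter with its original constants.
\end{abstract}

\section{Introduction}

Weighted model counting asks for the total weight of the assignments that
satisfy a formula. Weighted sampling asks for one such assignment, drawn with
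probability proportional to its weight. Both are basic tasks in probabilistic
inference, and both are intractable in general. \citet{CFMSV14}, henceforth
CFMSV, showed that both can be solved approximately with a SAT oracle and a
black-box weight function. Their running times are polynomial in a bound on
the \emph{tilt}, the largest ratio between the weights of two satisfying
assignments. Their main result is the counter (their Theorems 1 and 2), on
which their sampler (their Theorems 3 and 4) is built.

Proofs of such results follow a common plan. Parity constraints cut the
solution space into cells. There is a critical number of constraints at which
a cell is small enough to enumerate, yet large enough for its weight to be
concentrated. One must show that the algorithm stops near this number, and
that it is accurate wherever it may stop. With weights, the meaning of
``small'' also depends on an unknown scale that is learned during the run.

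Our contribution is a proof that dispenses with this plan. We keep adding
constraints until the cell holds at most two solutions, ignoring the weights
as we do so. For any fixed hash function, the cells at which this process can
stop partition the solutions, and a cell cut out by $d$ constraints is reached
with probability $2^{-d}$. Scaling by $2^d$ is therefore unbiased, wherever
the process stops. To bound the variance we only need to know that three
solutions rarely collide.

We prove the guarantees of CFMSV under the same hypotheses and with the same
oracles, using simpler algorithms (Theorems~\ref{thm:mc}--\ref{thm:gentime}).
The sampler works for every tolerance $\varepsilon>0$, where CFMSV require
$\varepsilon>1.71$, and its success probability exceeds $0.94$, compared with
$0.62$. Since CFMSV phrase their theorems in terms of particular pseudocode,
Section~\ref{sec:original} treats that pseudocode as well. Nothing else in the
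paper depends on that section.

\section{Notation and Preliminaries}\label{sec:prelims}

Let $F$ be a CNF formula and $R_F$ its set of satisfying assignments, or
\emph{witnesses}. We are given an \emph{independent support}
$S=\{x_1,\dots,x_n\}$, that is, a set of variables on which no two witnesses
agree. The set of all variables always qualifies. We identify each witness with
its restriction to $S$, so that $R_F\subseteq\{0,1\}^n$.

A black box gives each witness $y$ a weight $w(y)\in(0,1]$. We write
$w(Y)=\sum_{y\in Y}w(y)$, $N=|R_F|$ and $W=w(R_F)$. The extreme weights of
witnesses are $\wmax$ and $\wmin$. A \emph{tilt bound} is a number
$r\ge\wmax/\wmin$; it satisfies
\begin{equation}\label{eq:tilt}
N\wmax\le rW .
\end{equation}
One SAT query detects $N=0$, so we assume $N\ge1$.

A \emph{solver call} returns a witness of a formula or reports that there is
none. It can be simulated with linearly many queries to a SAT oracle. Parity
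constraints are put into CNF with auxiliary variables. As in CFMSV, arithmetic
on weights and a weighted random choice from an explicit list are elementary
operations.

Our hash functions are the linear maps $h:\{0,1\}^n\to\{0,1\}^n$ of the form
\[
h(x)[j]=x_j\oplus\bigoplus_{l>j}a_{j,l}\,x_l \qquad(1\le j\le n).
\]
A \emph{random triangular hash} is obtained by taking the $a_{j,l}$ to be
independent fair bits. Every such map is a bijection, by back substitution.
For $\alpha\in\{0,1\}^n$ and $0\le i\le n$, the \emph{cell at level $i$} is
\[
C_i(h,\alpha)=\{y\in R_F: h(y)\text{ and }\alpha
\text{ agree in their first $i$ bits}\}.
\]
The cells shrink as $i$ grows, and the last has at most one element.

\section{Related Work}

Approximate counting by hashing goes back to \citet{Stockmeyer83}, and the use
of parity constraints to isolate witnesses to \citet{VV86}. CFMSV adapt the
unweighted counter of \citet{CMV13}. The most economical earlier analyses of
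such counters known to us are those of \citet{BJKST02}, for data streams, and
\citet{CMV16}. Both fix a critical level and apply second-moment tail bounds
at several levels. The latter, formalized by \citet{Tan24}, covers failure by
four events that are bounded separately. \citet{AT17} average cell counts at
fixed levels and then select a level. Our proof has no level to select, and it
uses no tail bound for the weight of a cell.

The textbook route to a $(1+\varepsilon)$-approximation applies a
constant-factor counter to many disjoint copies of $F$. With weights, this
raises the tilt to a power. One could instead count without weights and average
$w$ over uniform witnesses, but that needs both an unweighted counter and a
witness generator \citep{JVV86,BGP00,DM22}.

The ingredients of our proof have clear precedents. Dividing the weight of a
leaf by the probability of reaching it is the tree estimator of
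\citet{Knuth75}. Refining a hash cell until it fits a buffer is Wegman's
adaptive sampling. \citet{Flajolet90} showed that it is unbiased and found its
variance, for ideal random hash functions; \citet{DLRT16} treat a general class
of such estimators. Triangular hashes are a form of the row-echelon hashes of
\citet{MSV17}, and Lemma~\ref{lem:collision} is a variant of the $3$-wise
independence of parity constraints \citep{GSS06}. The median of means is
standard \citep{JVV86}. Our sampler is sampling/importance resampling
\citep{Rubin87}, which \citet{GD08} applied to SAT, and its analysis reproduces
a lower-tail bound of \citet{Maurer03}. What we add is the observation that a
buffer of size two and a bound on triple collisions give the two moment
estimates of Lemma~\ref{lem:moments}, and that these estimates carry both
results of CFMSV.

\section{Algorithm}

Both algorithms are built on the subroutine \Probe\ (Algorithm~\ref{alg:probe}).
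It does not depend on the tolerance, the weights or the tilt bound. We state
the guarantees here and give all proofs in the appendix.

\begin{algorithm}[h]
\caption{$\Probe(F,S)$}\label{alg:probe}
\begin{algorithmic}[1]
\State Choose a random triangular hash $h$ and, independently, a uniform
       $\alpha\in\{0,1\}^n$
\State $d\gets$ the least $i$ with $|C_i(h,\alpha)|\le2$
\State \Return $(Y,d)$, where $Y=C_d(h,\alpha)$ \Comment{$Y$ may be empty}
\end{algorithmic}
\end{algorithm}

\subsection{ProbeMC Algorithm}

The counter (Algorithm~\ref{alg:mc}) takes a median of means of the estimate
$2^dw(Y)$.

\begin{algorithm}[h]
\caption{$\ProbeMC(F,\varepsilon,\delta,S,r)$}\label{alg:mc}
\begin{algorithmic}[1]
\State $k\gets\lceil96r(1+1/\varepsilon)^2\rceil$;\quad
       $t\gets\lceil\log_2(1/\delta)\rceil$
\State Run $t$ batches of $k$ independent probes, and average $2^dw(Y)$ within
       each batch
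\State \Return the median of the $t$ averages
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mc}
For every formula $F$ with independent support $S$ and tilt bound $r$, and all
$\varepsilon,\delta\in(0,1)$, the output $c$ of
$\ProbeMC(F,\varepsilon,\delta,S,r)$ satisfies
\[
\prob\left[(1+\varepsilon)^{-1}w(R_F)\le c\le(1+\varepsilon)\,w(R_F)\right]
\ge1-\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:mctime}
Relative to a SAT oracle, the worst-case running time of \ProbeMC\ is
polynomial in $|F|$, $r$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

\subsection{ProbeGen Algorithm}

The sampler (Algorithm~\ref{alg:gen}) pools the witnesses found by many probes
and picks one in proportion to its scaled weight. It does not call a counter.

\begin{algorithm}[h]
\caption{$\ProbeGen(F,\varepsilon,r,S)$}\label{alg:gen}
\begin{algorithmic}[1]
\State $\eta\gets\min(\varepsilon,1)/3$;\quad
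       $k\gets\lceil12r\eta^{-2}\ln(2^nr/\eta)\rceil$
\State Run $k$ independent probes, obtaining $(Y_1,d_1),\dots,(Y_k,d_k)$
\State \textbf{if} every $Y_j$ is empty \textbf{then return} $\bot$
\State \Return $y\in\bigcup_jY_j$ with probability proportional to
       $\sum_{j:\,y\in Y_j}2^{d_j}w(y)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gen}
For every formula $F$ with independent support $S$ and tilt bound $r$, every
$\varepsilon>0$ and every $y\in R_F$,
\[
\frac{w(y)}{(1+\varepsilon)\,w(R_F)}
\le\prob\left[\ProbeGen(F,\varepsilon,r,S)=y\right]
\le(1+\varepsilon)\frac{w(y)}{w(R_F)} .
\]
A witness is returned with probability at least $18/19$.
\end{theorem}

\begin{theorem}\label{thm:gentime}
Relative to a SAT oracle, the worst-case running time of \ProbeGen\ is
polynomial in $|F|$, $r$ and $1/\varepsilon$.
\end{theorem}

\subsection{The Original Algorithms}\label{sec:original}

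We refer throughout to the April 2014 arXiv text of CFMSV. Their counter
\WeightMC\ sets
\[
P=2\lceil e^{3/2}(1+1/\varepsilon)^2\rceil,\qquad
t=\lceil35\log_2(3/\delta)\rceil ,
\]
and maintains $u=\min(1,\,r\cdot\text{least weight seen so far})$, so that
$u\ge\wmax$ at all times. Each of $t$ rounds tries the levels $i=0,1,\dots,n$
in turn. At level $i$ it draws $i$ fresh, uniformly random affine parity
constraints on $S$. It enumerates the witnesses that satisfy them, giving up if
the weight found exceeds $Pu$. The first nonempty cell $Y$ on which it does not
give up yields the estimate $2^iw(Y)$. If there is no such cell, the round
yields nothing. The output is the median of the estimates.\footnote{This
description corrects slips in the printed pseudocode: the factor $2^{i-1}$,
where the analysis of CFMSV has $2^i$; the unscaled return value at level $0$;
the reversed exit test of the main loop; and the argument $\rho$ in place of
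$r$.}

\begin{theorem}\label{thm:original}
Theorems~\ref{thm:mc} and~\ref{thm:mctime} also hold for \WeightMC.
\end{theorem}

The analysis in CFMSV assumes that $\log_2(W/(Pu))$ is an integer and treats
$u$ as fixed. Our proof needs neither assumption.

For sampling, some change of algorithm is unavoidable. Take
$F=\bigwedge_{j=1}^{20}(x_j\vee\neg x_j)$, $w\equiv1$, $r=1$ and
$\varepsilon=2.78825$. The printed \WeightGen\ then computes $\kappa=0.2$ and
pivot $162$, and accepts only cells whose size lies in $[135,195.4]$. Every
nonempty cell is an affine subspace, whose size is a power of two, so the
procedure always returns $\bot$. Theorem~\ref{thm:gen} shows that the guarantee
stated for it can nevertheless be achieved.

\section{White-Box Weight Functions}

CFMSV also consider a polynomial-time computable $w$ with known bounds
$0<L\le\wmin\le\wmax\le H$. They split the witnesses into
$M=\lceil\log_2(H/L)\rceil+1$ ranges of weight, each of tilt at most $2$, count
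each range with confidence $1-\delta/M$, and add the results. This reduction
uses only the guarantees in Theorems~\ref{thm:mc} and~\ref{thm:mctime}, so it
applies unchanged to \ProbeMC.

\section{Conclusion}

Hashing-based counting does not require cells of nearly equal weight. Cells
with at most two witnesses give an unbiased estimator of relative variance
$O(r)$, and this suffices for both counting and sampling. We have run no
experiments and make no claim about practical speed. In particular, the number
of probes made by \ProbeGen\ grows linearly with $n$, and it would be useful to
know whether this is necessary.

\begin{thebibliography}{99}\small

\bibitem[Achlioptas and Theodoropoulos(2017)]{AT17}
Achlioptas, D., and Theodoropoulos, P. 2017. Probabilistic model counting with
short XORs. In \emph{Proc. of SAT}. arXiv:1707.09467.

\bibitem[Bar-Yossef et al.(2002)]{BJKST02}
Bar-Yossef, Z.; Jayram, T.~S.; Kumar, R.; Sivakumar, D.; and Trevisan, L. 2002.
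Counting distinct elements in a data stream. In \emph{Proc. of RANDOM}.

\bibitem[Bellare et al.(2000)]{BGP00}
Bellare, M.; Goldreich, O.; and Petrank, E. 2000. Uniform generation of
NP-witnesses using an NP-oracle. \emph{Information and Computation}
163(2):510--526.

\bibitem[Chakraborty et al.(2014)]{CFMSV14}
Chakraborty, S.; Fremont, D.~J.; Meel, K.~S.; Seshia, S.~A.; and Vardi, M.~Y.
2014. Distribution-aware sampling and weighted model counting for SAT.
arXiv:1404.2984. Conference version in \emph{Proc. of AAAI}, 1722--1730.

\bibitem[Chakraborty et al.(2013)]{CMV13}
Chakraborty, S.; Meel, K.~S.; and Vardi, M.~Y. 2013. A scalable approximate
model counter. In \emph{Proc. of CP}, 200--216.

\bibitem[Chakraborty et al.(2016)]{CMV16}
Chakraborty, S.; Meel, K.~S.; and Vardi, M.~Y. 2016. Algorithmic improvements
in approximate counting for probabilistic inference: From linear to logarithmic
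SAT calls. In \emph{Proc. of IJCAI}.

\bibitem[Dasgupta et al.(2016)]{DLRT16}
Dasgupta, A.; Lang, K.; Rhodes, L.; and Thaler, J. 2016. A framework for
estimating stream expression cardinalities. In \emph{Proc. of ICDT}.
arXiv:1510.01455.

\bibitem[Delannoy and Meel(2022)]{DM22}
Delannoy, R., and Meel, K.~S. 2022. On almost-uniform generation of SAT
solutions: The power of 3-wise independent hashing. In \emph{Proc. of LICS}.

\bibitem[Flajolet(1990)]{Flajolet90}
Flajolet, P. 1990. On adaptive sampling. \emph{Computing} 43:391--400.

\bibitem[Gogate and Dechter(2008)]{GD08}
Gogate, V., and Dechter, R. 2008. Studies in solution sampling. In
\emph{Proc. of AAAI}.

\bibitem[Gomes et al.(2006)]{GSS06}
Gomes, C.~P.; Sabharwal, A.; and Selman, B. 2006. Near-uniform sampling of
combinatorial spaces using XOR constraints. In \emph{Proc. of NIPS}.

\bibitem[Jerrum et al.(1986)]{JVV86}
Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of
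combinatorial structures from a uniform distribution. \emph{TCS} 43:169--188.

\bibitem[Knuth(1975)]{Knuth75}
Knuth, D.~E. 1975. Estimating the efficiency of backtrack programs.
\emph{Mathematics of Computation} 29:121--136.

\bibitem[Maurer(2003)]{Maurer03}
Maurer, A. 2003. A bound on the deviation probability for sums of non-negative
random variables. \emph{J. Inequalities in Pure and Applied Mathematics} 4(1).

\bibitem[Meel et al.(2017)]{MSV17}
Meel, K.~S.; Shrotri, A.~A.; and Vardi, M.~Y. 2017. On hashing-based approaches
to approximate DNF-counting. In \emph{Proc. of FSTTCS}. arXiv:1710.05247.

\bibitem[Rubin(1987)]{Rubin87}
Rubin, D.~B. 1987. Comment on ``The calculation of posterior distributions by
data augmentation''. \emph{J. American Statistical Association} 82:543--546.

\bibitem[Stockmeyer(1983)]{Stockmeyer83}
Stockmeyer, L. 1983. The complexity of approximate counting. In
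\emph{Proc. of STOC}, 118--126.

\bibitem[Tan et al.(2024)]{Tan24}
Tan, Y.~K.; Yang, J.; Soos, M.; Myreen, M.~O.; and Meel, K.~S. 2024. Formally
certified approximate model counting. In \emph{Proc. of CAV}. arXiv:2406.11414.

\bibitem[Valiant and Vazirani(1986)]{VV86}
Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique
solutions. \emph{TCS} 47:85--93.

\end{thebibliography}

\appendix
\section*{APPENDIX}

We begin with two lemmas about a single probe.

\begin{lemma}\label{lem:collision}
Let $y,y',y''\in\{0,1\}^n$ be distinct and let $0\le i\le n$. For a random
triangular hash $h$, the vectors $h(y),h(y'),h(y'')$ agree in their first $i$
bits with probability at most $4^{-i}$.
\end{lemma}

\begin{proof}
By back substitution, a vector $x$ is determined by the first $i$ bits of
$h(x)$ together with its \emph{tail} $(x_{i+1},\dots,x_n)$. So the event is
impossible unless $y,y',y''$ have distinct tails. In that case the tails of
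$y\oplus y'$ and $y\oplus y''$ are distinct and nonzero, hence linearly
independent over $\mathbb F_2$. The pairs
$\bigl(h(y\oplus y')[j],\,h(y\oplus y'')[j]\bigr)$ for $j\le i$ are then
independent and uniform on $\{0,1\}^2$. All of them vanish with probability
$4^{-i}$.
\end{proof}

Let $(Y,d)$ be the output of a probe. For $y\in R_F$ put
\[
V_y=2^dw(y)\,\mathbf 1[y\in Y],\qquad Z=\sum_{y\in R_F}V_y=2^dw(Y).
\]

\begin{lemma}\label{lem:moments}
For every witness $y$ we have $\expect[V_y]=w(y)$ and
$\expect[V_yZ]\le6r\,w(y)W$. Summing over $y$ gives $\expect[Z]=W$ and
$\expect[Z^2]\le6rW^2$.
\end{lemma}

\begin{proof}
Fix $h$. Let $d_y$ be the level at which the probe stops when $\alpha=h(y)$,
and put $D=2^{d_y}$. As long as the probe's cell contains $y$, it equals
$C_i(h,h(y))$. Hence $y\in Y$ exactly when $\alpha$ agrees with $h(y)$ in its
first $d_y$ bits. This has probability $1/D$. When it happens we have $2^d=D$,
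so $V_y=Dw(y)$ and $Z\le2D\wmax$. Therefore
\begin{equation}\label{eq:cond}
\expect[V_y\mid h]=w(y),\qquad \expect[V_yZ\mid h]\le2D\,\wmax\,w(y).
\end{equation}

Now let $h$ be random, let $s\ge1$, and put $i=\lfloor\log_2s\rfloor$. If
$D>s$ then $d_y>i$, so two other witnesses share their first $i$ hash bits with
$y$. By Lemma~\ref{lem:collision} and a union bound,
$\prob[D>s]\le\frac12N^24^{-i}\le2N^2/s^2$. Thus
\[
\expect[D]=\int_0^\infty\prob[D>s]\,ds
\le N+\int_N^\infty\frac{2N^2}{s^2}\,ds=3N .
\]
Take expectations in \eqref{eq:cond} and apply \eqref{eq:tilt}.
\end{proof}

\section{Analysis of ProbeMC}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Put $\beta=\varepsilon/(1+\varepsilon)$. Every number within $\beta W$ of $W$
lies in $[W/(1+\varepsilon),(1+\varepsilon)W]$. By Lemma~\ref{lem:moments} and
Chebyshev's inequality, a batch average misses $W$ by more than $\beta W$ with
probability at most $6r/(k\beta^2)\le1/16$. The median misses only if some set
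of at least $t/2$ batches all miss. This has probability at most
$2^t16^{-t/2}=2^{-t}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mctime}]
Three solver calls with blocking clauses decide whether a cell has at most two
elements, and list them if it does. The cells are nested, so binary search
carries out a probe with $O(\log(n+2))$ calls. There are
$kt=O(r\varepsilon^{-2}\log(2/\delta))$ probes.
\end{proof}

\section{Analysis of ProbeGen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\bar V_y$ and $\bar Z$ be the averages of $V_y$ and $Z$ over the $k$
probes. The sampler returns $y$ with probability
$p_y=\expect[\bar V_y/\bar Z]$, where $0/0=0$.

\emph{Lower bound.} By independence and Lemma~\ref{lem:moments},
\[
\expect[\bar V_y\bar Z]=\tfrac1k\expect[V_yZ]+\bigl(1-\tfrac1k\bigr)w(y)W
\le(1+6r/k)\,w(y)W .
\]
The Cauchy--Schwarz inequality gives
$w(y)^2=\expect[\bar V_y]^2\le p_y\,\expect[\bar V_y\bar Z]$, so
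$p_y\ge(1+6r/k)^{-1}w(y)/W$. Since $6r/k\le\eta^2/2\le\min(\varepsilon,1/18)$,
this proves the lower bound. Summing over $y$ gives the success probability.

\emph{Upper bound.} For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. So
Lemma~\ref{lem:moments} gives
$\expect[e^{-\lambda Z/W}]\le e^{-\lambda+3r\lambda^2}$ for $\lambda>0$.
Markov's inequality with $\lambda=\eta/(6r)$ yields
\[
\prob[\bar Z<(1-\eta)W]\le e^{k(3r\lambda^2-\eta\lambda)}
=e^{-k\eta^2/(12r)}\le\frac{\eta}{2^nr}\le\eta\,\frac{w(y)}W ,
\]
where the last step uses $W\le2^n\wmax\le2^nr\,w(y)$. Since
$\bar V_y/\bar Z\le1$ and $\eta\le1/3$,
\[
p_y\le\frac{\expect[\bar V_y]}{(1-\eta)W}+\eta\,\frac{w(y)}W
\le(1+3\eta)\frac{w(y)}W\le(1+\varepsilon)\frac{w(y)}W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gentime}]
The sampler makes $k=O\bigl(r\eta^{-2}(n+\log(r/\eta))\bigr)$ probes and one
weighted choice among at most $2k$ witnesses.
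\end{proof}

\section{Analysis of WeightMC}

This section is independent of the preceding ones and follows the usual
level-by-level plan. To keep the original constants, we treat the two sides of
the median separately.

\begin{proof}[Proof of Theorem~\ref{thm:original}]
The time bound is argued as in CFMSV. Every witness seen weighs at least $u/r$,
so each of the at most $t(n+1)$ enumerations makes at most $rP+1$ solver calls.

For correctness, measure weights in units of $\wmax$, so that $u\ge1$. If
$W\le P$, every round returns $W$. Otherwise put $\mu_i=2^{-i}W$ and choose
$m\ge1$ with $x:=\mu_m/P\in(1/2,1]$. With
$\beta=\varepsilon/(1+\varepsilon)<1/2$ we have $\beta^2P\ge8.96$ and $P\ge36$.
Also $m+1\le n$, because $W\le2^n$ and $\mu_{m+1}>1$.

Consider one round, conditioned on all earlier rounds, and draw its constraints
for all levels in advance. The cell weights $X_i$ are independent. Each has
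mean $\mu_i$ and variance at most $\mu_i$, because distinct witnesses satisfy
random affine constraints pairwise independently. Whatever the value of $u$, the
round yields an estimate at or before any level with $0<X_i\le P$.

Fix $\sigma\in\{1,-1\}$. Say that the round \emph{succeeds} if it yields an
estimate $c$ with $\sigma(c-W)\ge-\beta W$. Call level $i$ \emph{good} if
\[
|X_i-\mu_i-\sigma/\beta|\le\beta\mu_i+1/\beta .
\]
An estimate produced at a good level is a success. By Markov's inequality for
the square of the left side, level $i$ fails to be good with probability at
most
\[
\frac{\mu_i+\beta^{-2}}{(\beta\mu_i+1/\beta)^2}=\frac1{1+\beta^2\mu_i}
\le1-e^{-1/(\beta^2\mu_i)} .
\]
Put $a=1/(8.96x)$. The levels below $m$ are all good with probability at least
$e^{-a}$, level $m$ with probability at least $e^{-a}$, and level $m+1$ with
probability at least $e^{-2a}$.

Since $2/\beta<P/8$, a good level has $|X_i-\mu_i|<\mu_i/2+P/8$. So $X_m>0$ if
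level $m$ is good, and $0<X_{m+1}\le P$ if level $m+1$ is good. If levels
$0,\dots,m$ are good, the round therefore succeeds unless $X_m>P$ and level
$m+1$ is not good. By Cantelli's inequality and independence, this last event
has probability at most
\[
b(x)=\frac{x}{x+36(1-x)^2}\cdot\frac1{1+4.48x}.
\]
The round thus succeeds with probability at least
$\max\{e^{-a}(e^{-a}-b(x)),\,e^{-4a}\}$. As $x$ grows, $a$ decreases. On
$[0.5,0.9]$ the function $b$ increases, since $x/(1+4.48x)$ increases and
$x+36(1-x)^2$ decreases. So the success probability is at least
\[
\begin{array}{ll}
0.799\,(0.799-0.043)>0.6 & \text{for }0.5\le x\le0.7,\\
0.852\,(0.852-0.142)>0.6 & \text{for }0.7\le x\le0.9,\\
e^{-1/2}>0.6             & \text{for }0.9\le x\le1.
\end{array}
\]

Let $B$ be the number of rounds that do not succeed. The bound above holds
conditionally on the past, so $\expect[1.5^B]\le1.2^t$. Hence
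$\prob[B\ge t/2]\le0.96^{t/2}\le2^{-t/35}\le\delta/3$. With probability at
least $1-2\delta/3$ we have $B<t/2$ for both choices of $\sigma$. Then more
than half of the estimates are at least $(1-\beta)W$, and more than half are at
most $(1+\beta)W$. Their median lies in
$[W/(1+\varepsilon),(1+\varepsilon)W]$.
\end{proof}

\end{document}
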